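# Comparing the Lagrangian duals of a 0–1 program by completing squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Lemaréchal and Oustry on linear 0–1 programs with equality constraints. Dualizing only the integrality constraints yields the same bound as the augmented Lagrangian. This bound is at least the classical one, and is strictly better if the classical gap is nonzero and some optimal multiplier of the complete dual satisfies a definiteness condition. Each assertion follows by completing a square, with no duality theorem and no matrix lemma. One application of the Hahn–Banach theorem then identifies the bound with the SDP relaxation, max-cut and max-stable included.

**Key-words:** 0–1 programming, Lagrangian relaxation, quadratic penalty, SDP relaxation, duality gap

## 1 Introduction

This note has two purposes:

(i) to prove, by elementary inequalities alone, the comparison made in [8, §5] between the dualizations of a 0–1 program with linear equality constraints;

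(ii) to recover from it the SDP form of the best of these bounds, and with it the max-cut and max-stable relaxations.

The heart of the comparison is [8, Thm. 5.10]: keeping $Ax=a$ as a hard constraint gives the same dual value as moving it into an augmented Lagrangian. The proof in [8] derives Schur's lemma from pseudo-inverses, and Debreu's lemma from Schur's. It then applies convex quadratic duality on an open set of multipliers, and handles the others by a relative interior argument.

Later treatments pass through semidefinite programming. The partial dual is written as an SDP in [2], and the bounds are matched in [12, Thm. 6.3.1] by strict dual feasibility and conic strong duality. A related description of nonnegative quadratics is obtained from the S-lemma in [10, Prop. 3].

Our proof stays in $\mathbb R^n$ and is a single estimate, valid for *every* multiplier (§3.1). It projects $x$ onto $\{Ax=a\}$, splits the resulting error into two squares, and absorbs one in the penalty and the other in the multipliers. The estimate also covers the pure penalty proposed in [11], which [8, Rem. 5.11] sets aside as technically difficult.

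Two ingredients are known. The projection identity is a form of the convexification in [2]; its matrix version is [5, Lemma 3.1], credited there to Hou, Tang and Toh. Shifting all the Boolean multipliers equally goes back to [4], and appears with the same cost as here in [5, Prop. 3.3]. Pairing a large penalty with a small coercive perturbation is also the theme of [7]. Our contribution is to link the two ingredients by a completed square, which makes the machinery above unnecessary. We claim the proof, not the statements.

Section 2 states the theorem and §3 proves it in full. A reader interested only in (i) can stop there; §4 deals with (ii).

## 2 Recalls on the dualizations

Let $n\geqslant1$, $b\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $a\in\mathbb R^m$. Our problem is

$$\inf b^\top x,\qquad Ax=a,\qquad h_i(x):=x_i^2-x_i=0,\quad i=1,\dots,n. \tag{1}$$

We write $H:=\{x\in\mathbb R^n:Ax=a\}$, and $\mathrm{val}(\cdot)$ for an optimal value, with $\inf\emptyset=+\infty$. The vector of ones is $e$, the canonical basis vectors are the $e_i$, and $D(v)$ is the diagonal matrix with diagonal $v$.

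Set $L(x,v):=b^\top x+v^\top h(x)$. For $u\in\mathbb R^m$, $v\in\mathbb R^n$ and $\pi\geqslant0$, the dual functions of [8] are

$$\begin{aligned}
\theta_{\rm L}(u)&:=\min_{x\in\{0,1\}^n}\ b^\top x+u^\top(Ax-a) &&\text{(linear, the classical one)},\\
\theta_{\rm B}(v)&:=\inf_{x\in H}\ L(x,v) &&\text{(Boolean)},\\
\theta^\pi(u,v)&:=\inf_{x\in\mathbb R^n}\ L(x,v)+u^\top(Ax-a)+\pi\|Ax-a\|^2 &&\text{(augmented)},\\
\theta_{\rm C}(u,v)&:=\theta^0(u,v) &&\text{(complete)}.
\end{aligned}$$

Restricting the infimum over $\mathbb R^n$ to $H$, or to $\{0,1\}^n$, gives

$$\theta^\pi(u,v)\leqslant\theta_{\rm B}(v)\qquad\text{and}\qquad\theta_{\rm C}(u,v)\leqslant\theta_{\rm L}(u). \tag{2}$$

In the next statement, (i) contains Theorem 5.10 of [8], (ii) its Theorems 5.2 and 5.5, and (iii) its Proposition 5.7. No assumption is made on feasibility or on the rank of $A$.

**Theorem 2.1** *The following hold for problem* (1).

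*(i)* $\displaystyle\sup_v\theta_{\rm B}(v)=\sup_{u,\,v,\,\pi\geqslant0}\theta^\pi(u,v)=\sup_{v,\,\pi\geqslant0}\theta^\pi(0,v)$.

*(ii)* $\theta_{\rm L}(u)=\max_v\theta_{\rm C}(u,v)$ *for every $u$. Hence* $\sup\theta_{\rm L}=\sup\theta_{\rm C}\leqslant\sup\theta_{\rm B}$.

*(iii) Suppose that $\sup\theta_{\rm C}<\mathrm{val}(1)$, and that $\theta_{\rm C}$ has a maximum point $(\bar u,\bar v)$ with $D(\bar v)$ positive definite on the null space of $A$. Then* $\sup\theta_{\rm L}<\sup\theta_{\rm B}$.

## 3 Three squares

### 3.1 Dualization B and the penalty

The only property of the Boolean constraints needed here is

$$n+e^\top h(x)\geqslant\tfrac12\,(1+\|x\|^2)\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

It follows by summing $1+h_i(x)=\frac12(1+x_i^2)+\frac12(1-x_i)^2$ over $i$.

**Lemma 3.1** *Suppose $H\neq\emptyset$. For every $v$ there is $K\geqslant0$ such that*

$$\theta_{\rm B}(v)\leqslant\theta^\pi\Big(0,\,v+\frac K\pi e\Big)+\frac{nK}\pi\qquad\text{for all }\pi>0.$$

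*Proof.* Take a matrix $R$ with $ARy=y$ for all $y$ in the range of $A$. This range contains $a$, so

$$p(x):=x-R(Ax-a)\in H\qquad\text{for all }x\in\mathbb R^n.$$

Write $L(x,v)=x^\top Qx+c^\top x+\text{const}$, with $Q$ symmetric. Then

$$L(p(x),v)-L(x,v)=(p(x)-x)^\top\big[Q(p(x)+x)+c\big]=2(Ax-a)^\top w(x),$$

where $w(x):=-\frac12R^\top[Q(p(x)+x)+c]$. Since $w$ is affine, there is $K\geqslant0$ with $\|w(x)\|^2\leqslant\frac K2(1+\|x\|^2)$ for all $x$. Use $2y^\top w\leqslant\pi\|y\|^2+\|w\|^2/\pi$, and then (3):

$$\theta_{\rm B}(v)\leqslant L(p(x),v)\leqslant L(x,v)+\pi\|Ax-a\|^2+\frac K\pi\big(n+e^\top h(x)\big).$$

Take the infimum over $x\in\mathbb R^n$. □

*Proof of Theorem 2.1(i).* By (2), each of the three suprema is at least the next one. If $H\ne\emptyset$, let $\pi\to+\infty$ in Lemma 3.1: the last supremum is at least every $\theta_{\rm B}(v)$.

If $H=\emptyset$, then $a$ lies at a distance $\delta>0$ from the range of $A$. Fix $t$ large enough that $L(\cdot,te)$ is bounded below. Then $\theta^\pi(0,te)\geqslant\theta^0(0,te)+\pi\delta^2\to+\infty$, so all three suprema are $+\infty$. □

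**Remark 3.2** *The shift of $v$ cannot be omitted. Take $b=(1,-1,0)^\top$, $A=(1,1,-2)$, $a=0$ and $v=tA^\top$ with $t>0$. On $H$ we have $L(x,v)=(x_1-x_2)+\frac t2(x_1-x_2)^2$, so $\theta_{\rm B}(v)=-1/(2t)$.*

*However, $M:=D(v)+\pi A^\top A$ satisfies $e^\top Me=0$ and $Me=v\neq0$, so it is not positive semidefinite. Thus $\theta^\pi(u,v)=-\infty$ for all $u$ and $\pi$. This behaviour of augmented Hessians is analysed in [1].* □

### 3.2 Dualizations L and C

Here a best multiplier $v$ can be written down.

*Proof of Theorem 2.1(ii).* Fix $u$, and set $c:=b+A^\top u$ and $v_i:=|c_i|$. Then

$$c_ix_i+v_ih_i(x)=\begin{cases}c_ix_i^2&\text{if }c_i\geqslant0,\\ c_i+|c_i|(1-x_i)^2&\text{if }c_i<0.\end{cases}$$

The infimum defining $\theta_{\rm C}(u,v)$ is therefore attained on $\{0,1\}^n$, where $h$ vanishes. Hence $\theta_{\rm C}(u,v)=\theta_{\rm L}(u)$, and (2) gives the rest. □

The identity holds for each $u$, so it survives the restriction $u\geqslant0$. This is the inequality-constrained version [8, Thm. 5.12].

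### 3.3 Strict improvement

Either $\bar v$ already closes the gap, or one of its components can be moved profitably.

*Proof of Theorem 2.1(iii).* By (ii), it suffices to find $v$ with $\theta_{\rm B}(v)>\sup\theta_{\rm C}$. If $H=\emptyset$, any $v$ will do. Otherwise, the definiteness assumption gives a minimizer $\bar x$ of $L(\cdot,\bar v)$ on $H$, and $\mu>0$ such that

$$L(x,\bar v)-\theta_{\rm B}(\bar v)=(x-\bar x)^\top D(\bar v)(x-\bar x)\geqslant2\mu\|x-\bar x\|^2\qquad\text{for all }x\in H.$$

If $h(\bar x)=0$, then $\bar x$ is feasible in (1), and $\theta_{\rm B}(\bar v)=b^\top\bar x\geqslant\mathrm{val}(1)>\sup\theta_{\rm C}$.

Suppose now that $\gamma:=h_i(\bar x)\neq0$ for some $i$. With $s:=\bar x_i-\frac12$ and $t:=x_i-\bar x_i$, we have $h_i(x)=\gamma+2st+t^2$. For $x\in H$ and $|\varepsilon|\leqslant\mu$, it follows that

$$L(x,\bar v+\varepsilon e_i)-\theta_{\rm B}(\bar v)\geqslant\varepsilon\gamma+2\varepsilon st+\mu t^2\geqslant\varepsilon\gamma-\varepsilon^2s^2/\mu.$$

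The last bound does not depend on $x$, and is positive for small $\varepsilon$ of the sign of $\gamma$. For such $\varepsilon$, using (2),

$$\theta_{\rm B}(\bar v+\varepsilon e_i)>\theta_{\rm B}(\bar v)\geqslant\theta_{\rm C}(\bar u,\bar v)=\sup\theta_{\rm C}.\qquad\square$$

## 4 Application to SDP relaxations

### 4.1 Quadratic 0–1 programs

Call *quadratic* any polynomial of degree at most 2, and consider

$$\inf f(x),\qquad Ax=a,\qquad h_j(x)=0,\quad j=1,\dots,N. \tag{4}$$

Here $f$ and the $h_j$ are quadratic, $N\geqslant n$, and $h_1,\dots,h_n$ are still the Boolean constraints. Define $\theta_{\rm B}$ and $\theta^\pi$ from $L(x,v):=f(x)+v^\top h(x)$. The proofs of §3.1 apply word for word, once the multiplier $e$ is padded with $N-n$ zeros. Thus *Theorem 2.1(i) holds for* (4).

Each quadratic $q$ has a unique symmetric matrix $M_q$, indexed from $0$ to $n$, such that $q(x)=\binom1x^{\!\top}M_q\binom1x$. By homogeneity and continuity, $q\geqslant0$ on $\mathbb R^n$ if and only if $M_q\succcurlyeq0$.

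Let $\mathcal Z$ consist of the $h_j$, the components of $Ax-a$, and $\|Ax-a\|^2$. With the trace product, the SDP relaxation of (4) is

$$\inf\,\langle M_f,Y\rangle,\qquad Y=\begin{bmatrix}1&x^\top\\x&X\end{bmatrix}\succcurlyeq0,\qquad\langle M_q,Y\rangle=0\ \text{ for }q\in\mathcal Z. \tag{5}$$

The quadratic form of $Y$ at $(t,z)$ is $(t+x^\top z)^2+z^\top(X-xx^\top)z$, so $Y\succcurlyeq0$ means $X\succcurlyeq xx^\top$. The Boolean constraints say that $x$ is the diagonal $d(X)$ of $X$. For problem (1), the relaxation (5) is therefore that of [8, (41)]:

$$\inf b^\top d(X),\qquad Ad(X)=a,\qquad X\succcurlyeq d(X)d(X)^\top,\qquad\langle A^\top A,X\rangle=\|a\|^2.$$

Reading $Y$ as a linear functional on polynomials is standard in moment theory, and the absence of a gap under a ball constraint is the subject of [6]. We need only the Hahn–Banach theorem, in this form: *if $\beta$ is a real-valued, superadditive, positively homogeneous function on a vector space, and $f$ is a point of that space, then some linear $\Lambda\geqslant\beta$ satisfies $\Lambda(f)=\beta(f)$.*

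**Theorem 4.1** *For problem* (4), $\sup\theta_{\rm B}=\mathrm{val}(5)$. *The feasible set of* (5) *is compact, possibly empty.*

*Proof.* A feasible $Y$ has $x_i=X_{ii}\geqslant x_i^2$, so its diagonal lies in $[0,1]$. Since $Y\succcurlyeq0$, compactness follows.

[$\leqslant$] Let $Y$ be feasible and let $r\leqslant\theta^\pi(0,v)$ be real. The quadratic $q:=f+v^\top h+\pi\|Ax-a\|^2-r$ is nonnegative, so $0\leqslant\langle M_q,Y\rangle=\langle M_f,Y\rangle-r$. Conclude with Theorem 2.1(i).

[$\geqslant$] For $q$ quadratic, set

$$\beta(q):=\sup_v\,\inf_{x\in H}\big[q(x)+v^\top h(x)\big].$$

We may assume $\beta(f)=\sup\theta_{\rm B}<+\infty$. Taking $v=te$ with $t$ large shows that $\beta>-\infty$. By its definition, $\beta$ is superadditive and positively homogeneous. It is then real-valued, because $\beta(q)+\beta(f-q)\leqslant\beta(f)$.

Take $\Lambda$ from Hahn–Banach, and write $\Lambda(q)=\langle M_q,Y\rangle$ with $Y$ symmetric. The inequality $\Lambda\geqslant\beta$ gives:

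– $Y_{00}=1$, since $\beta(\pm1)\geqslant\pm1$;

– $\langle M_q,Y\rangle=0$ for $q\in\mathcal Z$, since $\beta(\pm q)\geqslant0$;

– $Y\succcurlyeq0$, since $\beta(\ell^2)\geqslant0$ for every affine $\ell$.

Thus $Y$ is feasible in (5), with value $\beta(f)$. □

**Remark 4.2** *The bidual formula [8, Thm. 4.4] is immediate in this notation. For arbitrary quadratics, Boolean or not, the dual of $\inf\{f:h=0\}$ is $\sup\{r:M_{f+v^\top h-r}\succcurlyeq0\}$. A multiplier $Y\succcurlyeq0$ gives the Lagrangian*

$$\langle M_f,Y\rangle+r(1-Y_{00})+\sum_jv_j\langle M_{h_j},Y\rangle.$$

*Its supremum over $(r,v)$ is $\langle M_f,Y\rangle$ if $Y_{00}=1$ and every $\langle M_{h_j},Y\rangle$ vanishes, and is $+\infty$ otherwise. This calculation is essentially that of [8].* □

### 4.2 Examples: Max-Cut and Max-Stable

These two problems have no linear constraints, and their dual optima are attained.

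**Proposition 4.3** *Suppose that* (4) *has no linear constraints and has $n+1$ affinely independent feasible points $x^k$, and that the $h_j$ are linearly independent. Then the maximum points of $\theta_{\rm B}$ form a nonempty compact set.*

*Proof.* Fix a real $r<\sup\theta_{\rm B}$. If $\theta_{\rm B}(v)\geqslant r$, then $M_{f+v^\top h-r}\succcurlyeq0$. In the basis of the vectors $\binom1{x^k}$, this form has diagonal entries $f(x^k)-r$, which do not depend on $v$. It is therefore bounded, and so is $v$ by linear independence. Hence the upper semicontinuous function $\theta_{\rm B}$ has a nonempty compact superlevel set. □

For max-stable on a graph with edge set $E$ and weights $\omega$, take $f=-\omega^\top x$ and add one constraint $x_ix_j=0$ per edge. After a change of sign, (5) is a form of Lovász's number [9]:

$$\max\omega^\top d(X),\qquad X_{ij}=0\ \text{ for }(i,j)\in E,\qquad X\succcurlyeq d(X)d(X)^\top.$$

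For max-cut, $\min\{y^\top Qy:y_i^2=1\}$, put $y=2x-e$. Then $y_i^2-1=4h_i(x)$, so the multipliers are merely rescaled, while $Y$ undergoes a congruence. In the variables $y$, problem (5) minimizes $\langle Q,X\rangle$ subject to $d(X)=e$ and $X\succcurlyeq yy^\top$. Taking $y=0$ loses nothing, and leaves the relaxation of [3]:

$$\min\,\langle Q,X\rangle,\qquad d(X)=e,\qquad X\succcurlyeq0.$$

In both cases the constraints are linearly independent, and $x=0,e_1,\dots,e_n$ are feasible. By Theorem 4.1 and Proposition 4.3, the Lagrangian dual and the SDP have the same value, and both have nonempty compact solution sets. This recovers [8, Thms. 3.2 and 4.8].

## 5 Conclusions

For a linear 0–1 program with equality constraints, the four dualizations can be compared without convex duality. The key is inequality (3): the Boolean constraints can absorb any small quadratic error at a small cost. In particular, they absorb the error of order $1/\pi$ left by penalizing $Ax=a$.

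One limitation is that the constant $K$ of Lemma 3.1 depends on $v$. The lemma gives $\sup\theta_{\rm B}-\sup_v\theta^\pi(0,v)=O(1/\pi)$ when $H\neq\emptyset$ and $\theta_{\rm B}$ attains its supremum. Without attainment we obtain convergence, but claim no rate.
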